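# The Price of Exact Coverage with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

On complete data, conformal prediction can cover with probability exactly $1-\alpha$, and this two-sided guarantee costs nothing in length. We ask whether it remains free with missing covariates, when coverage is conditional on the mask and the test point has more observed features than any calibration point. It does not. Consider a dense Gaussian linear model with $d$ features and noise level $\sigma$, where each of $n$ calibration points reveals $k$ random features. In high dimension, the shortest distribution-free sets with exact coverage have length of order $\min\{1,\sigma+\sqrt{d/(k\min\{k,\log n\})}\}$, against $\min\{1,\sigma+\sqrt{d/k}\,n^{-1/4}\}$ if over-coverage is allowed. The lower bound holds for every method whose coverage error is polynomially smaller than $n^{-1/2}$, and this exponent is sharp. An explicit algorithm attains it. At a fixed noise level the price can be total. If $k=o(\sqrt d)$, no exact method asymptotically improves on ignoring the features, however fast $n$ grows, while a conservative method gets arbitrarily close to the oracle length with constant $k$ and polynomial $n$.

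## 1 Introduction

Conformal prediction (CP) controls coverage from both sides. With $n$ calibration points and no ties,

$$1-\alpha\le \mathbb P\big(Y\in\widehat C(X)\big)\le 1-\alpha+\tfrac1{n+1},$$

and randomization gives exactly $1-\alpha$. The upper bound is usually read as a sign of efficiency. On complete data this reading is justified: every symmetric method that is valid under exchangeability contains a smoothed conformal predictor, which is exact (Vovk et al., 2005; Angelopoulos et al., 2024).

With missing covariates, Zaffran et al. (2023) ask for coverage conditional on the pattern of missing values. They call this mask-conditional validity (MCV), and they also define a two-sided version, *exact* MCV. Their two missing data augmentation (MDA) algorithms behave differently in this respect. CP-MDA-Exact is exactly MCV, but it only uses calibration points that observe every feature of the test point. In high dimension there are typically none, and its upper bound becomes vacuous. CP-MDA-Nested uses all points, but it hides test features and over-covers in experiments.

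Could a better algorithm be both exact and as short as the best conservative one?

Later work addresses other questions. Zaffran et al. (2024) prove coverage $1-2\alpha$ for nested augmentation, and hardness results when the mask may depend on the data. Fan et al. (2026a) obtain MCV given a likelihood ratio, and Fan et al. (2026b) obtain approximate MCV. Moayedikia (2026) pools nested masks under a dominance condition and bounds the resulting over-coverage. To our knowledge, no earlier result separates the lengths achievable by exact and by conservative methods.

### Contributions

We work with masks that are independent of the data, where the known hardness results do not apply. Section 2 gives the background. Section 3 sets the benchmark, by finding what one-sided validity can achieve.

Our main contribution is a lower bound on the length of all exact methods (Section 4). Exactness forces the probability of including a candidate $y$ to vary slowly, even when the test features determine the response.

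Our second contribution is an algorithm that matches this bound and has coverage exactly $1-\alpha$ for every data distribution (Section 5). Instead of hiding test features, it adds a specific noise to the prediction.

Finally, Section 6 proves an all-or-nothing law. Depending on whether $k\min\{k,\log n\}$ is large or small compared with $d$, exact methods either reach the oracle length or gain nothing from the features.

Several ingredients come from elsewhere. Unbiased estimation of polynomials from erased data, with moment matching for lower bounds, is used in population recovery (Polyanskiy et al., 2017) and in learning halfspaces (Kou et al., 2026). Section 3 follows that principle. The resolution $1/\sqrt{k\min\{k,\log n\}}$ appears in the estimation of binomial mixtures (Tian et al., 2017; Vinayak et al., 2019). Here it limits exact methods only, so indistinguishability alone cannot give the lower bound. Our noise and the threshold $\sqrt d$ are inspired by quantum mean estimation (Nayak and Wu, 1999; Brassard et al., 2002; Heinrich, 2002). The calibration step borrows from quasi-probability sampling (Temme et al., 2017) and randomized response (Warner, 1965).

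## 2 Background

**Background on missing values.** A point is $(X,M,Y)\in\mathbb R^d\times\{0,1\}^d\times\mathbb R$, where $M_j=1$ means that $X_j$ is missing. We observe $(M,X_{\mathrm{obs}(M)},Y)$.

**Assumption A1 (independent masks).** The $n\ge3$ calibration pairs $(X,Y)$ and the test pair are i.i.d. with law $P$. The masks are i.i.d. and independent of these pairs.

**Assumption A2 (balanced masks).** The law of $M$ is invariant under permutations of the features.

A1 is the i.i.d. form of the assumptions under which CP-MDA-Exact is MCV, and it holds throughout. A2 is satisfied when entries are missing independently with a common, possibly unknown, probability. Under A1, conditioning on the test mask being $m$ is the same as imposing $m$ on the test point. This makes sense even if $m$ has probability zero.

**Background on validity.** Fix the test mask $m$. A *method* is a measurable, possibly randomized, map from the observed calibration data and $x_{\mathrm{obs}(m)}$ to a set $\widehat C(x)\subset\mathbb R$. Its Lebesgue measure is $|\widehat C(x)|$.

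**Definition 2.1.** A method is *valid* if $\mathbb P(Y\in\widehat C(X))\ge1-\alpha$ for every $P$. It is *$\delta$-exact* if $|\mathbb P(Y\in\widehat C(X))-(1-\alpha)|\le\delta$ for every $P$. It is *exact* if it is $0$-exact.

Coverage is required for every $P$, but we measure length in the following instance of the Gaussian linear model.

**Model 2.2 (dense Gaussian linear model).**

- $X\sim\Gamma:=\mathcal N(0,I_d)$ and $Y=T+\varepsilon$, where $T=\beta^\top X$, $\beta=d^{-1/2}(1,\dots,1)^\top$, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$, with $0\le\sigma\le1$.
- Each calibration point reveals a uniformly random set of $k$ features, with $2\le k\le0.9d$. The test point is complete.

Let $z_\alpha$ be the standard normal quantile of level $1-\alpha/2$. The oracle length is $L_{\rm all}=2z_\alpha\sigma$ with all the features, and $L_{\rm none}=2z_\alpha\sqrt{1+\sigma^2}$ with none. Lengths of order one are thus available without any feature, and we use the truncated length

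$$\mathcal L(\widehat C)=\mathbb E\min\{|\widehat C(X)|,1\}$$

under Model 2.2. We also set

$$\ell=\min\{k,\log n\},\qquad \rho=\sqrt{\frac{d}{k\ell}}.$$

We fix $\alpha\in(0,1)$ and $\gamma\in(0,1/4]$, and write $\delta_n=n^{-1/2-2\gamma}$. The conformal slack $1/(n+1)$ is below $\delta_n$. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $\alpha$ and $\gamma$, and may change from line to line.

## 3 Warm-up: validity from a few features per point

A polynomial of degree $k$ in the residual $Y-T$ has an unbiased estimate from $k$ random features. If the polynomial dominates the indicator of miscoverage, its mean certifies coverage. Degree two already gives the optimal order.

**Proposition 3.1 (optimal length of valid methods).** Consider Model 2.2.

1. For every $\delta\in(0,\alpha]$, some method has coverage in $[1-\alpha,1-\alpha+\delta]$ for every $P$, and
$$\mathcal L(\widehat C)\le C\delta^{-1/2}\Big(\sigma+\sqrt{(d/k)\log(4/\delta)}\;n^{-1/4}\Big).$$
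2. Every valid method satisfies $\mathcal L(\widehat C)\ge c\min\{1,\sigma+\sqrt{d/k}\,n^{-1/4}\}$.

With $\delta=\alpha$ the two bounds match. A larger constant degree also recovers the oracle constant.

**Proposition 3.2 (valid methods approach the oracle).** Fix $\sigma\in(0,1]$ and $L>L_{\rm all}$. There is a constant $k_0$ such that, if $d\to\infty$, $k\ge k_0$ and $n\ge d^{k_0+1}$, some valid method satisfies $\mathbb P(|\widehat C(X)|\le L)\to1$ under Model 2.2.

Both results are proved in Appendix B. The polynomials they use are very large on unlikely residuals. This is harmless for an upper bound on miscoverage, but it is not an option for an exact method.

## 4 Challenge: exactness blurs the predictive set

Fix a reference law $P$, and let

$$\psi(x,y)=\mathbb P\big(y\in\widehat C(x)\big)\in[0,1],$$

with calibration data drawn from $P$. For a finite signed measure $\nu$ on $\mathbb R^d\times\mathbb R$, let $\|\nu\|$ be the mass of $|\nu|$. Let $\widetilde\nu$ be the measure that $\nu$ induces on the calibration observation $(M,X_{\mathrm{obs}(M)},Y)$. Define

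$$D(\nu)=\big\|\,d\widetilde{|\nu|}/d\widetilde P\,\big\|_{L^2(\widetilde P)},$$

which is infinite if the density does not exist. The functional $D$ is subadditive, and $D(\nu)\ge\|\nu\|$.

**Lemma 4.1 (exact methods ignore what the masks hide).** If the method is $\delta_n$-exact and $\nu$ has total mass zero, then

$$\Big|\int\psi\,d\nu\Big|\le3n^{-\gamma}D(\nu)+n\|\widetilde\nu\|.$$

So $\psi$ itself, and not just a bound on it, must be nearly estimable from masked data. It then behaves like a polynomial of low degree. Since it also lies in $[0,1]$, Bernstein's inequality limits its slope.

The first consequence holds for any covariance, any mask distribution and any test mask.

**Proposition 4.2 (any Gaussian linear model).** Let $(X,Y)$ be jointly Gaussian and $n\ge n_0$. Suppose that, with probability at least $1-n^{-2}$, the calibration mask takes a value $m'$ with $\mathrm{Var}(Y\mid X_{\mathrm{obs}(m')})\ge s^2$. Then every $\delta_n$-exact method satisfies

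$$\mathbb E\min\{|\widehat C(X)|,s\}\ge c\,s/\sqrt{\log n}.$$

In words, however informative the test mask is, an exact method improves on the oracle length of the *calibration* masks by a factor of order at most $\sqrt{\log n}$. In the dense model the obstruction is stronger, and it persists as $n\to\infty$.

**Theorem 4.3 (price of exactness).** Consider Model 2.2 with $n\ge n_0$ and $\ell\le d/10$. Every $\delta_n$-exact method satisfies

$$\mathcal L(\widehat C)\ge c\min\{1,\sigma+\rho\}.$$

The proofs are in Appendix C. The method may know the model and the mask law, and it need not split the data. Ties play no role: for $\sigma>0$, every distribution used to prove Theorem 4.3 has a Lebesgue density.

**Remark 4.4 (the exponent $1/2$ is sharp).** Take $\sigma=0$, $k=\lfloor d/2\rfloor$, $\log n\le d/10$ and $\delta=n^{-a}$. If $a>1/2$, Theorem 4.3 forces a length of order at least $1/\sqrt{\log n}$. If $0<a<1/2$, Proposition 3.1 gives the polynomially small length $O(n^{a/2-1/4}\sqrt{\log n})$.

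## 5 Achieving exact mask-conditional validity

### 5.1 Blurring the prediction

Fix any test mask $m$. As in MDA, we first delete from the calibration points the features that are missing in $m$. To lighten notation, $d$ now denotes $|\mathrm{obs}(m)|$. Choose $1\le k\le d$ and an additive predictor

$$f(x)=f_0+\lambda\sum_{j=1}^d a_j(x_j),\qquad\lambda>0,$$

fitted on separate data. This includes linear imputation followed by linear regression. In Model 2.2 we take $f=T$, with $a_j(x_j)=x_j$ and $\lambda=d^{-1/2}$.

We replace $f(x)$ by a random prediction $\widehat T$. Incomplete points can simulate its law without bias, provided they are allowed to carry a sign.

**Proposition 5.1 (blurred prediction).** Under A1 and A2, one can construct a number $1\le B\le Cn^{1/8}$, a randomized prediction $\widehat T$ computed from all of $x$, and a randomized pair $(\check T,\eta)\in\mathbb R\times\{-1,1\}$ computed from a masked point with at least $k$ observed features, such that:

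1. For every $x$ and every bounded measurable $g$,
$$\mathbb E[\eta\,g(\check T)\mid X=x]=B^{-1}\,\mathbb E[g(\widehat T)\mid X=x].$$
2. If $\mathbb P(|a_j(X_j)|>t)\le2e^{-t^2/2}$ for all $j$ and $t\ge0$, then $\mathbb E|\widehat T-f(X)|\le C\lambda d/\sqrt{k\ell}$.

The construction is explicit (Appendix D), and the features need not be independent.

**Algorithm 1 (blur-then-conformalize).**

1. Keep the $n'$ calibration points with at least $k$ observed features.
2. For each of them, draw $(\check T_i,\eta_i)$, a fair sign $\zeta_i$ and a uniform $U_i$ on $[0,1]$. Set $S_i=|Y_i-\check T_i|$.
3. Draw $\widehat T$ from the test features, and two uniforms $U_0,U'$.
4. For each candidate $y$, set $V_i(y)=\eta_i$ if $(S_i,U_i)<(|y-\widehat T|,U_0)$ in lexicographic order, and $V_i(y)=\zeta_i$ otherwise. Set $N(y)=\#\{i:V_i(y)=1\}$.
5. Let $t_\alpha$ be the $(1-\alpha)$-quantile of $\mathrm{Bin}\big(n',\frac12+\frac{W}{2B}\big)+W'$, where $W,W'$ are independent uniforms.
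6. Output $\widehat C=\{y:N(y)+U'\le t_\alpha\}$.

The count $N(Y)$ replaces the conformal rank: its law does not depend on $P$.

### 5.2 Theoretical guarantees in finite sample

**Theorem 5.2 (exact MCV).** Under A1 and A2, Algorithm 1 has coverage exactly $1-\alpha$ for every $P$ and every test mask with at least one observed feature. Moreover, given $n'=n$, with probability at least $1-6e^{-2\sqrt n/9}$,

$$\widehat C\subset[\widehat T-q,\widehat T+q],\qquad q=\sup\big\{s:\mathbb P(|Y-\widehat T|<s)\le1-\alpha+Cn^{-1/8}\big\}.$$

**Theorem 5.3 (optimal length of exact methods).** Consider Model 2.2 with $n\ge n_0$ and $\ell\le d/10$. For every $0\le\delta\le\delta_n$,

$$c\min\{1,\sigma+\rho\}\le\inf_{\widehat C\ \delta\text{-exact}}\mathcal L(\widehat C)\le C\min\{1,\sigma+\rho\},$$

and Algorithm 1 attains the upper bound.

The gap with valid methods also appears under the missingness used in the synthetic experiments of Zaffran et al. (2023).

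**Corollary 5.4 (independently missing entries).** In Model 2.2, let each calibration entry instead be missing independently with probability $p\in(0,1)$. Suppose $n\ge n_0$ and $\log n\le cd$, where constants may now depend on $p$. The optimal length of $\delta_n$-exact methods is of order $\min\{1,\sigma+1/\sqrt{\log n}\}$, while some valid method has length at most $C(\sigma+n^{-1/4})$.

In this range, a length of order $\sigma$ is reached by a valid method with $n\asymp\sigma^{-4}$. An exact method needs $\log n\gtrsim\sigma^{-2}$.

## 6 Asymptotically, all or nothing

We now fix the noise level and identify the limiting lengths. The proof is in Appendix E.

**Theorem 6.1.** Consider Model 2.2 with fixed $\sigma\in(0,1]$. Let $n\to\infty$, with $d$ and $k$ depending on $n$.

1. If $\rho\to0$, Algorithm 1 satisfies $\mathbb P(|\widehat C(X)|\le L)\to1$ for every $L>L_{\rm all}$.
2. If $\rho\to\infty$, every sequence of $\delta_n$-exact methods satisfies
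$$\mathbb P\big(Y'\in\widehat C(X)\big)\to1-\alpha,$$
where $Y'$ is a copy of $Y$ independent of everything else. Consequently $\liminf\mathbb E|\widehat C(X)|\ge L_{\rm none}$, and $\limsup\mathbb P(|\widehat C(X)|\le L)<1$ for every $L<L_{\rm none}$.

In the second case, the set built for one patient covers an unrelated patient's outcome just as often as the patient's own.

Since $\rho\ge\sqrt d/k$, this case occurs whenever $k=o(\sqrt d)$. For $k_0\le k=o(\sqrt d)$ and $n\ge d^{k_0+1}$, Proposition 3.2 also applies. On the same data, a valid method is then nearly as short as the oracle with all the features, while no exact method beats the oracle with none.

## 7 Conclusion and perspectives

With missing values, an upper bound on coverage does not certify efficiency. A method may have to over-cover on some distributions in order to be short on others.

Several questions remain open: (1) the limiting length when $\rho$ tends to a positive constant; (2) matching bounds for general coefficients, covariances and unbalanced masks; (3) whether the optimal rate is attained by a method that always returns an interval, which Algorithm 1 need not do. We have not optimized constants or evaluated the algorithm empirically.

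## References

- Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.
- Brassard, G., Høyer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics*, 305.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026a). Mask-conditional conformal prediction: valid uncertainty for all missing data mechanisms. *AISTATS*. arXiv:2512.14221.
- Fan, J., Park, J., Vo, T. P. T., and Brunel, N. (2026b). Beyond imputation: mask-adaptive conformal prediction via tree embeddings on general missing data mechanisms. arXiv:2611.01724.
- Heinrich, S. (2002). Quantum summation with an application to integration. *Journal of Complexity*, 18.
- Kou, Y., Wang, Y., and Meka, R. (2026). Learning with erasures. arXiv:2612.39885.
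- MacWilliams, F. J. and Sloane, N. J. A. (1977). *The Theory of Error-Correcting Codes*. North-Holland.
- Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Moayedikia, A. (2026). Conformal prediction with nested modality masks. arXiv:2612.02928.
- Nayak, A. and Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. *STOC*.
- Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.
- Temme, K., Bravyi, S., and Gambetta, J. M. (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*, 119.
- Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.
- Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.
- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
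- Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 60.
- Zaffran, M., Dieuleveut, A., Josse, J., and Romano, Y. (2023). Conformal prediction with missing values. *ICML*. arXiv:2306.02732.
- Zaffran, M., Josse, J., Romano, Y., and Dieuleveut, A. (2024). Predictive uncertainty quantification with missing covariates. arXiv:2405.15641.

# Appendices

Appendix A collects preliminary tools. Appendices B, C, D and E prove the results of Sections 3, 4, 5 and 6. Classical facts about polynomials are stated where they are used; see DeVore and Lorentz (1993) for background.

## A Preliminaries

We use two elementary inequalities. The first follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$:

$$\mathrm{TV}(\widetilde Q^{\otimes n},\widetilde P^{\otimes n})\le\sqrt{n/2}\;\big\|d\widetilde Q/d\widetilde P-1\big\|_{L^2(\widetilde P)}.\tag{1}$$

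The second is

$$\operatorname{arccosh}(e^u)=u+\log\big(1+\sqrt{1-e^{-2u}}\big)\le u+\sqrt{2u},\qquad u\ge0.\tag{2}$$

### A.1 Sampling features

Under A2, a point with at least $k$ observed features provides $k$ observed indices that are i.i.d. uniform on $\{1,\dots,d\}$ and independent of $(X,Y)$. We call these its *draws*.

To obtain them, generate $k$ i.i.d. uniform indices and send their distinct values into the observed set by a uniformly random injection. Given its size, the observed set is uniform. The injection is therefore uniform as a map into $\{1,\dots,d\}$, and it preserves the law of the indices.

### A.2 Shifts

Call a family of laws $(Q_t)_{t\in\mathbb R}$ with $Q_0=P$ *$v$-hidden* if

$$d\widetilde Q_t/d\widetilde P=\sum_{j\ge0}t^jh_j\quad\text{with}\quad\|h_j\|_{L^2(\widetilde P)}\le(v^jj!)^{-1/2}.$$

**Lemma A.1.**

1. If $(X,Y)$ is Gaussian and $\mathrm{Var}(Y\mid X_{\mathrm{obs}(m')})\ge v>0$ for all calibration masks $m'$, the laws of $(X,Y+t)$ are $v$-hidden.
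2. In Model 2.2, let $H\in[-1,1]$ be a function of $Y$ and of an independent variable $\xi$. The laws $Q_t$ of $(X+tH\beta,Y)$ are $v$-hidden with $v=d/(10k)$.
3. For $H=1$ and $0<a\le1/2$, every method satisfies $\mathcal L(\widehat C)\ge e^{-1/4}\int_{-a}^a\big(\int\psi\,dQ_t\big)^2dt$.

*Proof.* A Gaussian shift of Mahalanobis length $|t|s$ has likelihood ratio

$$e^{tsG-t^2s^2/2}=\sum_j(ts)^j\,\mathrm{He}_j(G)/j!,$$

where $G$ is standard normal and $\mathbb E\,\mathrm{He}_j(G)^2=j!$. Applying this given $(M,X_{\mathrm{obs}(M)})$ proves part 1.

For part 2, condition on $Y$, $\xi$ and the observed set $O$. Then $X_O$ is Gaussian with covariance $\Sigma=I-\beta_O\beta_O^\top/(1+\sigma^2)$, and

$$\beta_O^\top\Sigma^{-1}\beta_O\le\frac{k/d}{1-k/d}\le\frac{10k}{d}.$$

Removing $\xi$ replaces each coefficient by a conditional expectation, which does not increase its norm.

For part 3, a change of variables and Cauchy–Schwarz give

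$$\int\psi\,dQ_t=\mathbb E\big[\psi(X,Y-t)e^{tT-t^2/2}\big]\le e^{t^2/2}\,\mathbb P(Y-t\in\widehat C(X))^{1/2}.$$

Finally, $\int_{-a}^a\mathbb P(Y-t\in\widehat C(X))\,dt=\mathbb E|\widehat C(X)\cap[Y-a,Y+a]|\le\mathcal L(\widehat C)$. ∎

In Model 2.2 with $\sigma>0$, the conditional density of $Y$ is at most $1/\sigma$. Since $\sigma\le1$, every method also satisfies

$$\mathcal L(\widehat C)\ge\sigma\,\mathbb P(Y\in\widehat C(X)).\tag{3}$$

## B Valid methods

### B.1 Proof of Proposition 3.1

**Construction.** Let $k'=\lfloor k/2\rfloor$, $v_0=d/k'$ and $b=\sqrt{v_0}\,n^{1/4}\ge1$. Write $[u]_b$ for $u$ clipped to $[-b,b]$. For i.i.d. uniform indices $J_i$, set

$$T'=\frac{\sqrt d}{k'}\sum_{i\le k'}x_{J_i},\qquad g(x,y)=\mathbb E\big[[y-T']_b\mid x\big].$$

The function $g$ is nondecreasing and 1-Lipschitz in $y$.

The draws of a calibration point give two conditionally independent copies $T',T''$. Hence $W=[Y-T']_b[Y-T'']_b\in[-b^2,b^2]$ has mean $\mathbb Eg(X,Y)^2$, for every $P$. Let $\overline W$ and $\widehat V$ be the sample mean and the unbiased sample variance of these variables, and let $\Lambda=\log(4/\delta)$. By the empirical Bernstein inequality (Maurer and Pontil, 2009, Theorem 4),

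$$\widehat U=\Big(\overline W+\sqrt{2\widehat V\Lambda/n}+\frac{14b^2\Lambda}{3(n-1)}\Big)_+$$

is at least $\mathbb Eg^2$ with probability at least $1-\delta/2$.

Let $\hat t=\sqrt{2\widehat U/\delta}$. By Markov's inequality, the set $\{y:|g(x,y)|\le\hat t\}$ has coverage at least $1-\delta$. Output this set with probability $1-\alpha+\delta$, and the empty set otherwise. The coverage then lies in $[1-\alpha,1-\alpha+\delta]$.

**Length.** Let $V(x)=\mathrm{Var}(T'\mid x)\le v_0\|x\|^2/d$ and $\Delta=V/(2b)$. Recall that $\mathbb E[T'\mid x]=T$. For $|y-T|\le b/2$,

$$|g(x,y)-(y-T)|\le\mathbb E\big[(|T'-T|-b/2)_+\mid x\big]\le\Delta(x).$$

If $\hat t+\Delta<b/2$, monotonicity of $g$ places $\widehat C$ within distance $\hat t+\Delta$ of $T$. Otherwise $2(\hat t+\Delta)\ge1$. In both cases $\min\{|\widehat C|,1\}\le2(\hat t+\Delta)$.

Under the model, $\mathbb EV^2\le3v_0^2$, so $\mathbb E\Delta^2\le v_0/\sqrt n$. Also $|g(X,Y)|\le|\varepsilon|+\Delta$ and $\mathbb EW^2\le\mathbb E(\varepsilon^2+V)^2\le12v_0^2$. Therefore $\mathbb E\widehat U\le C(\sigma^2+\Lambda v_0/\sqrt n)$. Jensen's inequality gives part 1.

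**Lower bound.** Take the family of Lemma A.1(2) with $H=1$. Set $a^2=\min\{1/4,(1-\alpha)v/(3\sqrt n)\}$ and $Q=\frac1{2a}\int_{-a}^aQ_t\,dt$. The term of order one cancels, so

$$\|d\widetilde Q/d\widetilde P-1\|_2\le\sum_{j\ge2}(a/\sqrt v)^j/\sqrt{j!}\le2a^2/v.$$

By (1), the calibration samples under $P$ and $Q$ are within total variation $(1-\alpha)/2$. Validity under $Q$ then gives $\int\psi\,dQ\ge(1-\alpha)/2$. Lemma A.1(3) and Jensen's inequality give $\mathcal L\ge ca$. Combining this with (3) proves part 2. ∎

### B.2 Proof of Proposition 3.2

**A polynomial majorant.** Let $w=L/2>z_\alpha\sigma$. Choose a continuous $0\le\chi\le\mathbf 1_{[-w,w]}$ and $h>0$ with $\mathbb E\chi(\varepsilon)>1-\alpha+3h$. Convolving $\chi$ with a Fejér kernel of large bandwidth $\Omega$ gives a function $g$ with $|g-\chi|\le h$ and $|g^{(i)}|\le\Omega^i$ for all $i$.

Let $g_j$ be the Taylor polynomial of $g$ at zero of degree $2j-1$, and set

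$$p(u)=1+h-g_j(u)+(\Omega u)^{2j}/(2j)!.$$

Then $p(u)\ge1-\chi(u)\ge\mathbf 1\{|u|>w\}$, and $\mathbb Ep(\varepsilon)\le\alpha-h+2(\Omega\sigma)^{2j}/(2^jj!)$. Fix $j$ such that $\mathbb Ep(\varepsilon)<\alpha$, and let $k_0=2j$.

**The method.** Clip each feature at level $\log d$ and the response at level $\sqrt d\log d+2w$. Write $\bar x$ and $\bar y$ for the results, and $\bar T=\beta^\top\bar x$. Then $|y-\bar T|>w$ implies $|\bar y-\bar T|>w$.

For $i\le k_0$, the product $\prod_{l\le i}(\bar y-\sqrt d\,\bar x_{J_l})$ is unbiased for $(\bar y-\bar T)^i$. So each calibration point gives an unbiased estimate of $\mathbb Ep(\bar Y-\bar T)$, bounded by a constant times $(\sqrt d\log d)^{k_0}$. Uniformly in $P$, their mean $\overline W$ has variance at most a known number $\tau^2=O((\log d)^{2k_0}/d)$.

Output $[\bar T-w,\bar T+w]$ if $\overline W+\tau/\sqrt\alpha\le\alpha$, and $\mathbb R$ otherwise.

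If $\mathbb Ep(\bar Y-\bar T)\le\alpha$, the interval misses with probability at most $\alpha$. Otherwise, by Chebyshev's inequality, it is output with probability at most $\alpha$. The method is thus valid.

Under the model, $\bar Y-\bar T-\varepsilon\to0$ in every $L^r$ with $r<\infty$. Hence $\overline W\to\mathbb Ep(\varepsilon)<\alpha$ in probability, and the interval is output with probability tending to one. ∎

## C Lower bounds for exact methods

### C.1 Proof of Lemma 4.1

By homogeneity, assume $\|\nu\|=2$, so that $\nu^+$ and $\nu^-$ are probabilities. Let $w=n^{-1/2-\gamma}$ and $P_\pm=(1-w)P+w\nu^\pm$. Write $\mathrm{cov}(Q,Q')$ for the coverage with calibration law $Q$ and test law $Q'$. It is linear in $Q'$.

Exactness gives $|\mathrm{cov}(P_+,P_+)-\mathrm{cov}(P_-,P_-)|\le2\delta_n$. The two calibration samples are within total variation $nw\|\widetilde\nu\|/2$. Therefore

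$$w\,|\mathrm{cov}(P_+,\nu)|=|\mathrm{cov}(P_+,P_+)-\mathrm{cov}(P_+,P_-)|\le2\delta_n+nw\|\widetilde\nu\|/2.$$

By (1), the calibration samples under $P_+$ and $P$ are within total variation $w\sqrt{n/2}\,D(\nu)$. Hence

$$|\mathrm{cov}(P,\nu)-\mathrm{cov}(P_+,\nu)|\le\sqrt2\,n^{-\gamma}D(\nu).$$

Finally, $\mathrm{cov}(P,\nu)=\int\psi\,d\nu$ and $2\delta_n/w=2n^{-\gamma}\le n^{-\gamma}D(\nu)$. ∎

### C.2 Exact methods react slowly to shifts

**Lemma C.1.** Let the method be $\delta_n$-exact and $(Q_t)$ be $v$-hidden. Then $\phi(t)=\int\psi\,dQ_t$ satisfies, for all $t$,

$$|\phi(t)-\phi(0)|\le12n^{-\gamma/2}+C|t|\sqrt{(\log n)/v}.$$

*Proof.* Let $a^2=(\gamma/2)\log n$, $A=a\sqrt v$ and $r=\lceil3\log n\rceil$. Let $\mu$ be a finitely supported signed measure on $[-A,A]$, of norm one, that annihilates the polynomials of degree at most $r$. Then $\nu=\int Q_t\,\mu(dt)$ has total mass zero.

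Cauchy–Schwarz gives $\sum_ju^j/\sqrt{j!}\le\sqrt2e^{u^2}$ for $u\ge0$. Hence $D(\nu)\le\sqrt2\,n^{\gamma/2}$. Since $e^2\gamma/2<1$, we also have

$$\|\widetilde\nu\|\le\sum_{j>r}\frac{a^j}{\sqrt{j!}}\le e^{-r}\sqrt2\,e^{e^2a^2}\le\sqrt2\,n^{-2}.$$

Lemma 4.1 yields $|\int\phi\,d\mu|\le6n^{-\gamma/2}$.

Consequently, some polynomial $p$ of degree at most $r$ satisfies $|\phi-p|\le6n^{-\gamma/2}$ on $[-A,A]$. This holds on each finite subset by linear programming duality, and on the whole interval by compactness. In particular $|p|\le7$ there.

Bernstein's inequality $|p'(t)|\le r\|p\|_\infty/\sqrt{A^2-t^2}$ now gives

$$|\phi(t)-\phi(0)|\le12n^{-\gamma/2}+9r|t|/A\qquad\text{for }|t|\le A/2.$$

For $|t|>A/2$ this bound exceeds one, so it holds trivially. ∎

**Proof of Proposition 4.2.** Condition on all calibration masks satisfying the variance bound. This event has probability at least $1-1/n$, so every coverage changes by at most $1/n$. For large $n$ we have $\delta_n+1/n\le n^{-1/2-\gamma}$. Lemma C.1 therefore applies to the conditioned mask law, with $\gamma/2$ in place of $\gamma$.

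By Lemma A.1(1), $\mathbb P(Y+t\in\widehat C(X))\ge(1-\alpha)/2$ for $|t|\le a$, where $a=cs/\sqrt{\log n}\le s/2$. Integrating over $t$ gives $\mathbb E\min\{|\widehat C|,s\}\ge(1-\alpha)a$. Removing the conditioning costs a factor $1-1/n$. ∎

### C.3 An obstruction that does not depend on $n$

Lemma C.1 weakens as $n$ grows. For large $n$ we use signed measures that the masks hide completely.

In this subsection we consider Model 2.2 with $k\le d/10$. We write $\kappa=k/\sqrt d$ and $T_O=\beta_O^\top x_O$.

**Lemma C.2.** For each $\omega\ne0$ there are probabilities $(\mu_u)_{u\in\mathbb R}$ on $\mathbb R$, depending on $\omega$, and a complex measure $\pi_\omega$, such that

$$R_\omega=e^{-\omega^2/2}\Big(\mu_0^{\otimes d}+\int\mu_u^{\otimes d}\,\pi_\omega(du)\Big)$$

has the same $k$-dimensional margins as the complex measure $e^{i\omega T}\Gamma$. Moreover:

1. $1+\|\pi_\omega\|\le\exp\big(k\omega^2/(2d)+\kappa|\omega|\big)$;
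2. each $\mu_u$ has density at most $8+2x^2$ with respect to $\mathcal N(0,1)$;
3. for fixed $\omega$, $\|\mu_0^{\otimes d}-\Gamma\|\to0$ as $d\to\infty$.

*Proof.* Let $\theta=\omega/\sqrt d$ and $b=e^{-\theta^2/2}$. The functions

$$e_0(x)=\sqrt{\tfrac2{1+b}}\cos\tfrac{\theta x}2,\qquad e_1(x)=\sqrt{\tfrac2{1-b}}\sin\tfrac{\theta x}2$$

are orthonormal under $\mathcal N(0,1)$. So $g_u=(e_0\cos\frac u2+e_1\sin\frac u2)^2$ is a probability density with respect to $\mathcal N(0,1)$, and we let $\mu_u$ be the corresponding law.

Since $1-b\ge\min\{\theta^2,1\}/3$, we have $g_u\le e_0^2+e_1^2\le8+2x^2$. This is part 2.

The Hellinger affinity between $\mu_0$ and $\mathcal N(0,1)$ is at least $\mathbb Ee_0(X_1)=\cosh(\theta^2/4)^{-1/2}$. Its $d$-th power is at least $e^{-\omega^4/(64d)}$, which proves part 3.

Let $u_0=\operatorname{arccosh}(1/b)$. Then $\cosh^2\frac{u_0}2=\frac{1+b}{2b}$ and $\sinh^2\frac{u_0}2=\frac{1-b}{2b}$. At the complex parameter $iu_0$ we thus get

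$$g_{iu_0}(x)=e^{i\theta x}/b.$$

By M. Riesz's interpolation formula, there is a finitely supported signed measure $\varrho$ of norm $k$ such that $F'(u)=\int F(u+s)\,\varrho(ds)$ for all trigonometric polynomials $F$ of degree at most $k$. Taylor's formula then gives

$$F(iu_0)=F(0)+\int F\,d\pi_\omega,\qquad\pi_\omega=\sum_{j\ge1}\frac{(iu_0)^j}{j!}\varrho^{*j}.$$

We have $1+\|\pi_\omega\|\le e^{ku_0}$, so (2) proves part 1.

Finally, let $|O|=k$ and apply this identity to $F(u)=\prod_{j\in O}g_u(x_j)$, which has degree at most $k$. The $O$-margin of $R_\omega$ has density

$$e^{-\omega^2/2}b^{-k}e^{i\omega T_O}=e^{i\omega T_O-(1-k/d)\omega^2/2}$$

with respect to $\Gamma_O$. This is also the $O$-margin of $e^{i\omega T}\Gamma$. ∎

We apply the lemma with one of two kernels $K$ on $\mathbb R$:

- **(K1)** The de la Vallée Poussin kernel with $\Omega=5\kappa+\Omega_0$, where $\Omega_0\ge3$ is a constant. Its Fourier transform $\widehat K$ equals one on $[-\Omega,\Omega]$ and decreases linearly to zero at $\pm2\Omega$. It satisfies $\|K\|_1\le3$ and $\|K\|_\infty\le\Omega$.
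- **(K2)** The kernel $K=0$, used only when $\kappa\le1$.

Let $P^K$ be the convolution of $P$ with $K$ in the variable $y$. For $A>0$, define

$$R(dx,dy)=\mathbf 1\{|y|\le A\}\,\operatorname{Re}\Big[\frac1{2\pi}\int(1-\widehat K(\omega))\,e^{-\sigma^2\omega^2/2-i\omega y}R_\omega(dx)\,d\omega\Big]dy.$$

By Lemma C.2(1), the total weight in the mixture $R_\omega$ is at most

$$e^{-0.45\omega^2+\kappa|\omega|}.\tag{4}$$

This is at most $e^{-\omega^2/4}$ when $|\omega|\ge5\kappa$. For both kernels, its integral against $1-\widehat K$ is thus bounded by an absolute constant.

**Lemma C.3.** There is $C_1\ge1$, depending only on $\gamma$, such that if $\log n\ge C_1k$, every $\delta_n$-exact method satisfies

$$\Big|\int_{|y|\le A}\psi\,d(P-P^K)-\int\psi\,dR\Big|\le C_{A,\Omega_0}\,n^{-\gamma/2}.$$

*Proof.* Let $\nu=\mathbf 1\{|y|\le A\}(P-P^K)-R$, and let $|O|=k$. By Fourier inversion, the $(x_O,y)$-margin of $P-P^K$ has density

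$$\frac1{2\pi}\int(1-\widehat K(\omega))\,e^{-\sigma^2\omega^2/2-i\omega y}\,e^{i\omega T_O-(1-k/d)\omega^2/2}\,d\omega$$

with respect to $\Gamma_O\otimes dy$. This density is real. By Lemma C.2, it agrees with that of $R$ on $|y|\le A$. Thus $\widetilde\nu=0$, and in particular $\nu$ has total mass zero.

It remains to bound $D(\nu)$. Given $x_O$, the response is Gaussian with mean $T_O$ and variance in $[0.9,2]$. On $|y|\le A$ its density is therefore at least $c_Ae^{-T_O^2}$. Also $\mathbb Ee^{2T_O^2}=(1-4k/d)^{-1/2}\le2$.

Consider a positive measure whose margins have density at most $g(x_O)\mathbf 1\{|y|\le A\}$ with respect to $\Gamma_O\otimes dy$. It then satisfies

$$D^2\le C_A\,\mathbb E\big[g^2e^{T_O^2}\big]\le C_A'\,(\mathbb Eg^4)^{1/2}.$$

For the restriction of $|P^K|$ we take $g=\|K\|_\infty\le5k+\Omega_0$. For $|R|$ we take $g=C\prod_{j\in O}(8+2x_j^2)$, by Lemma C.2(2) and (4). The restriction of $P$ has $D\le1$.

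Hence $D(\nu)\le C_{A,\Omega_0}C_0^k$ for an absolute constant $C_0\ge8$. Take $C_1=(2/\gamma)\log C_0$, so that $C_0^k\le n^{\gamma/2}$, and apply Lemma 4.1. ∎

### C.4 Proof of Theorem 4.3

By (3), it suffices to show $\mathcal L\ge c\min\{1,\rho\}$.

**Case $\log n<C_1k$.** Here $\log n\le C_1\ell$. Apply Lemma C.1 to the family of Lemma A.1(2) with $H=1$. Since $\sqrt{(\log n)/v}\le C/\rho$, we get $\phi(t)\ge(1-\alpha)/2$ for $|t|\le c\rho$ and $n\ge n_0$. Lemma A.1(3) concludes.

**Case $\log n\ge C_1k$.** Here $\ell=k\le d/10$ and $\rho=1/\kappa$. Use (K1). The density of $P^K$ with respect to $\Gamma\otimes dy$ is bounded by $\Omega$, and has $L^1$ norm at most $3$ in $y$. So

$$\int\psi\,d|P^K|\le\mathbb E\min\{\Omega|\widehat C(X)|,3\}\le\Omega\,\mathcal L(\widehat C).$$

Lemma C.3 and (4) now give

$$1-\alpha-\delta_n\le\mathbb P(|Y|>A)+\Omega\,\mathcal L(\widehat C)+\frac A\pi\int_{|\omega|>\Omega_0}e^{-\omega^2/4}d\omega+C_{A,\Omega_0}n^{-\gamma/2}.$$

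Choose $A$, then $\Omega_0$, then $n_0$ large enough. We obtain

$$\mathcal L(\widehat C)\ge\frac{1-\alpha}{2(5\kappa+\Omega_0)}\ge c\min\{1,\rho\}.\qquad∎$$

## D The exact algorithm

### D.1 Coefficients in the Bernstein basis

The next lemma is a version of a bound of Vinayak et al. (2019, Lemma 4.4), without their polynomial prefactor. We need this form because $k$ may be much larger than $n$.

**Lemma D.1.** Let $K\ge1$, and let $p(\theta)=\sum_{j=0}^Kc_j\binom Kj\theta^j(1-\theta)^{K-j}$ have degree at most $r\le K/4$. If $|p|\le1$ on $[0,1]$, then $|c_j|\le3e^{2r^2/K}$ for all $j$.

*Proof.* We have $c_0=p(0)$ and $c_K=p(1)$. For $0<j<K$, set $x=j/K$, $w_t=1-x+xe^{it}$ and $\theta_t=xe^{it}/w_t$. Extracting a Fourier coefficient gives

$$c_j\binom Kjx^j(1-x)^{K-j}=\frac1{2\pi}\int_{-\pi}^\pi w_t^K\,p(\theta_t)\,e^{-ijt}dt.$$

Bernstein's growth inequality states that $|p(\theta)|\le\exp(r\operatorname{arccosh}(|\theta|+|1-\theta|))$ for complex $\theta$. Write $|w_t|=e^{-u}$, so that $|\theta_t|+|1-\theta_t|=e^u$. By (2) and $r\sqrt{2u}\le Ku/4+2r^2/K$,

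$$|w_t^Kp(\theta_t)|\le e^{2r^2/K}|w_t|^{K/2}\le e^{2r^2/K}e^{-Kx(1-x)t^2/\pi^2}.$$

The Fourier coefficient is thus at most $e^{2r^2/K}\sqrt\pi/(2\sqrt{Kx(1-x)})$ in modulus. The binomial probability on the left is at least $(8Kx(1-x))^{-1/2}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). The ratio is at most $\sqrt{2\pi}\,e^{2r^2/K}$. ∎

### D.2 Proof of Proposition 5.1

**Blurring one proportion.** Let $J$ have the Fejér–Korovkin density of degree $r\ge0$. This is an even, nonnegative trigonometric polynomial of degree $r$ with $\mathbb E\cos J=\cos h$, where $h=\pi/(r+2)$. For $\theta=\sin^2(u/2)$ with $u\in[0,\pi]$, set

$$\hat\theta=\sin^2((u+J)/2).$$

Then $2(\hat\theta-\theta)=(1-\cos J)\cos u+\sin J\sin u$. Using $\mathbb E(1-\cos J)\le h^2/2$, $\mathbb E|\sin J|\le h$ and $\sin u\le2\sqrt\theta$, we get

$$\mathbb E|\hat\theta-\theta|\le h\sqrt\theta+h^2/4.\tag{5}$$

For bounded $g$, the mean $\mathbb Eg(\hat\theta)$ is an even trigonometric polynomial of degree at most $r$ in $u$. It is therefore a polynomial of degree at most $r$ in $\theta$, bounded by $\|g\|_\infty$ on $[0,1]$.

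Let $K\ge4r$. The Bernstein coefficients of this polynomial are fixed linear combinations of its values. They thus have the form $\int g\,d\nu_j$ for signed measures $\nu_j$. By Lemma D.1, $\|\nu_j\|\le b:=3e^{2r^2/K}$. If $K=r=0$ the same holds trivially, with $b=3$.

Given a count $j\sim\mathrm{Bin}(K,\theta)$, generate $(\check\theta,\eta)$ as follows. With probability $\|\nu_j\|/b$, draw $\check\theta$ from $|\nu_j|/\|\nu_j\|$ and let $\eta$ be the sign of $\nu_j$ at that point. Otherwise set $\check\theta=0$ and let $\eta$ be a fair sign. Then

$$\mathbb E[\eta\,g(\check\theta)]=\mathbb Eg(\hat\theta)/b.\tag{6}$$

**Splitting the predictor into proportions.** Write $a_j=a_j(x_j)$ and $l_0=\lceil2\sqrt{\log\ell}\rceil$. For $1\le l\le l_0$, define

$$\chi_l(a)=\min\{(a-l+1)_+,1\},\qquad\theta_l^\pm=\frac1d\sum_j\chi_l(\pm a_j).$$

Let $\tau=\frac1d\sum_j\operatorname{sign}(a_j)(|a_j|-l_0)_+$. Then

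$$f(x)=f_0+\lambda d\Big(\tau+\sum_{l\le l_0}(\theta_l^+-\theta_l^-)\Big).\tag{7}$$

Set $k_l=\lfloor k2^{-l-2}\rfloor$ and $r_l=\lfloor\frac{k_l}4\sqrt{\ell/k}\rfloor$. These satisfy

$$2\sum_lk_l\le\lfloor k/2\rfloor,\qquad r_l\le k_l/4,\qquad r_l+2\ge2^{-l-4}\sqrt{k\ell}.$$

Define $\widehat T$ by independent substitutions in (7). Replace each $\theta_l^\pm$ by its blurred version of degree $r_l$. Replace $\tau$ by the corresponding average over $\lceil k/2\rceil$ i.i.d. uniform indices.

**Part 1.** For a masked point, use $\lceil k/2\rceil$ of its draws for $\tau$, and $k_l$ further draws for each $\theta_l^\pm$. For each of the latter, with index $j$, toss a coin of bias $\chi_l(\pm a_j)$. Given $x$, the resulting counts are independent with laws $\mathrm{Bin}(k_l,\theta_l^\pm)$.

Apply the signed sampler to each count and substitute in (7) to get $\check T$. Let $\eta$ be the product of the signs. By (6) and independence, part 1 holds with $B$ the product of the constants $b$. Since $2r_l^2\le k_l^2\ell/(8k)$,

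$$B\le9^{l_0}e^{\ell/16}\le Ce^{\ell/8}\le Cn^{1/8}.$$

**Part 2.** The tail assumption gives $\mathbb E\theta_l^\pm\le2e^{-(l-1)^2/2}$. By (5), the total expected error on the proportions is at most

$$C\sum_{l\le l_0}\Big(\frac{2^le^{-(l-1)^2/4}}{\sqrt{k\ell}}+\frac{4^l}{k\ell}\Big)\le\frac C{\sqrt{k\ell}},$$

because $4^{l_0}\le C\ell\le C\sqrt{k\ell}$.

Also $\mathbb E(|a_j|-l_0)_+^2\le4e^{-l_0^2/2}\le4/\ell$. The expected error on $\tau$ is therefore at most $\sqrt{8/(k\ell)}$. Multiplying by $\lambda d$ concludes. ∎

### D.3 Proof of Theorem 5.2

**Exactness.** Condition on which points are kept, an event that depends only on the masks. Let

$$F(s,u)=\mathbb P\big((|Y-\widehat T|,U_0)<(s,u)\big).$$

The pair $(|Y-\widehat T|,U_0)$ has no atoms, so $W=F(|Y-\widehat T|,U_0)$ is uniform. Proposition 5.1(1), applied given $(X_i,Y_i,U_i)$, gives

$$\mathbb E\big[\eta_i\mathbf 1\{(S_i,U_i)<(s,u)\}\big]=F(s,u)/B.$$

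Given the test point, $\widehat T$ and $U_0$, the signs $V_i(Y)$ are thus i.i.d. with mean $W/B$. So $N(Y)+U'$ has the continuous law of step 5, and the coverage is $1-\alpha$.

**Length.** Let $n'=n$, and view $N$ as a function of $(s,u)$. Then

$$N=\#\{\zeta_i=1\}+\#\{\eta_i=1,\ \zeta_i=-1,\ (S_i,U_i)<(s,u)\}-\#\{\eta_i=-1,\ \zeta_i=1,\ (S_i,U_i)<(s,u)\}.$$

Apply Hoeffding's inequality to the first count. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the other two, which are indexed by nested families of events. Outside an event of probability $p_n=6e^{-2\sqrt n/9}$,

$$\sup_{s,u}\Big|\frac Nn-\frac12-\frac{F(s,u)}{2B}\Big|\le n^{-1/4}.\tag{8}$$

We may assume $p_n<\alpha$, since otherwise $q=\infty$ for $C$ large enough. With probability at least $1-\alpha$, both (8) and $W\le1-\alpha+p_n$ hold. Hence

$$\frac{t_\alpha}n\le\frac12+\frac{1-\alpha+p_n}{2B}+n^{-1/4}+\frac1n.$$

On the event (8), every $y\in\widehat C$ therefore satisfies

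$$F(|y-\widehat T|,U_0)\le1-\alpha+p_n+4Bn^{-1/4}+2B/n\le1-\alpha+Cn^{-1/8}.$$

Since $F(s,u)\ge\mathbb P(|Y-\widehat T|<s)$, we get $|y-\widehat T|\le q$. ∎

### D.4 Proofs of Theorem 5.3 and Corollary 5.4

The lower bound in Theorem 5.3 is Theorem 4.3. For the upper bound, Proposition 5.1(2) gives $\mathbb E|Y-\widehat T|\le\sigma+C\rho$. For $n\ge n_0$, Markov's inequality gives $q\le2(\sigma+C\rho)/\alpha$. Thus $\mathcal L\le2q+p_n$, and $p_n\le C/\sqrt{\log n}\le C\rho$. ∎

For the corollary, let $k=\lfloor(1-p)d/2\rfloor$. If $\log n\le cd$ with $c$ small enough, then $\ell=\log n$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, a mask then has at least $pd/2$ missing entries and at least $k$ observed ones.

Proposition 4.2 with $s^2=p/2$, together with (3), gives the lower bound. Algorithm 1 keeps all points with probability at least $1-1/n$, so the argument above gives the matching upper bound.

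For the valid method, output $\mathbb R$ if some point has fewer than $k$ observed features. Otherwise use the method of Appendix B.1 with $\delta=\alpha$. This adds at most $1/n$ to $\mathcal L$. ∎

## E Proof of Theorem 6.1

**Part 1.** We have $\mathbb E|\widehat T-T|\le C\rho\to0$, so $|Y-\widehat T|$ converges in law to $|\varepsilon|$. Hence $q\to z_\alpha\sigma$ in Theorem 5.2.

**Part 2.** Let $P^\perp=\Gamma\otimes P_Y$. We show that $\int\psi\,d(P-P^\perp)\to0$. Since $k/d\le\rho^{-2}$, we eventually have $k\le d/10$. By passing to subsequences, it suffices to treat two cases.

*Case $\log n<C_1k$.* Let $a=1/(1+\sigma^2)$ and $Z=\sqrt a\,\xi-aY$, with $\xi$ an independent standard normal variable. Given $Y$, we have $X\sim\mathcal N(aY\beta,I-a\beta\beta^\top)$. So $(X+Z\beta,Y)$ has law $P^\perp$.

Fix $t>0$ and let $H$ be $Z/t$ clipped to $[-1,1]$. The law $Q_t$ of Lemma A.1(2) is then within total variation $\mathbb P(|Z|>t)\le2/t^2$ of $P^\perp$. By Lemma C.1,

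$$\Big|\int\psi\,d(P-P^\perp)\Big|\le12n^{-\gamma/2}+Ct/\rho+2/t^2.$$

Let $n\to\infty$, then $t\to\infty$.

*Case $\log n\ge C_1k$.* Here $\kappa=1/\rho\to0$, so $d\to\infty$ and $k/d\to0$. Use (K2). Replacing $R_\omega$ by $e^{-\omega^2/2}\Gamma$ in the definition of $R$ gives exactly $\mathbf 1\{|y|\le A\}P^\perp$. Therefore

$$\big\|R-\mathbf 1\{|y|\le A\}P^\perp\big\|\le\frac A\pi\int e^{-\omega^2/2}\big(\|\mu_0^{\otimes d}-\Gamma\|+\|\pi_\omega\|\big)\,d\omega.$$

This tends to zero by Lemma C.2, the bound (4) and dominated convergence. Lemma C.3 then gives $\limsup|\int\psi\,d(P-P^\perp)|\le2\,\mathbb P(|Y|>A)$. Let $A\to\infty$.

In both cases, $\mathbb P(Y'\in\widehat C(X))=\int\psi\,dP^\perp\to1-\alpha$.

Finally, let $G(L)=\mathbb P(|Y|\le L/2)$. Among sets of a given length, the centered interval has the largest probability under $P_Y$. Hence $\mathbb P(Y'\in\widehat C(X))\le\mathbb E\,G(|\widehat C(X)|)$.

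The function $G$ is concave and strictly increasing, with $G(L_{\rm none})=1-\alpha$. Jensen's inequality gives $\liminf\mathbb E|\widehat C(X)|\ge L_{\rm none}$. For $L<L_{\rm none}$, the same bound gives

$$\limsup\mathbb P(|\widehat C(X)|\le L)\le\frac{\alpha}{1-G(L)}<1.\qquad∎$$
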